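# A short proof of the limit theory of smooth backfitting for mixed predictors and Hilbertian responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jeon, Park and Van Keilegom (2021) derived the error rates and the asymptotic distribution of smooth backfitting for possibly incomplete Hilbertian responses and a mixture of continuous and discrete predictors. We give a short, self-contained proof of both results. The assumptions are theirs: i.i.d. data, a predictor density bounded away from zero and infinity, smooth component maps and bivariate densities, error moments of order above 5/2, and bandwidths of order $n^{-1/5}$. The distributional limit holds at almost every point when the smoothing parameters have limiting rates and the error of the surrogate response is negligible. Two of their regularity conditions turn out to be unnecessary. The proof inserts the oracle estimator into the backfitting equations and evaluates the residual with one covariance identity. We also reprove their existence and algorithmic theorems. The general existence theorem needs an additional compatibility condition, which we show to be necessary and sufficient and which is automatic for kernel estimators.

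**MSC2020 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Additive model, smooth backfitting, Hilbertian response, mixed predictor, oracle estimator.

## 1. Introduction

Regression data often combine a response that is a curve, a density or a composition with predictors that are partly continuous and partly discrete. Additive models make such data tractable, since each component can be estimated at a one-dimensional rate. Smooth backfitting (SBF), introduced in [11], attains this rate. It was extended to Hilbertian responses in [5] and to further data structures in [7, 8]. The work [6] covers the model

$$
\psi(W,Y^*)=m_0+\sum_{j=1}^d m_j(W_j)+\epsilon,\qquad \mathrm E(\epsilon\mid W)=0,\quad \mathrm E\,m_j(W_j)=0. \tag{1.1}
$$

Here $d\ge2$, each $W_j$ is continuous or discrete, and $\psi(W,Y^*)$ is a surrogate for a possibly missing or censored response in a separable Hilbert space $\mathbb H$. Its main result is the asymptotic distribution of the SBF estimator (Theorem 5 there), together with the rates of convergence (Theorem 4).

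The argument in [6] expands the backfitting equations separately for three types of predictors and carries explicit boundary terms. It then solves a variational problem for the bias, compares the Neumann series of two products of projections, and recovers the components from their sum. It relies on lemmas from [5] and is presented as a sketch because of its length. The closest earlier simplification that we know is [3], which treats local linear SBF for scalar responses and continuous predictors. For that estimator the bias of one component does not involve the other components, so the coupled bias system of [6] does not arise.

The aim of this paper is to prove the results of [6] without these steps. The proof has three parts.

1. The equations and the centering constraints form one linear equation $\hat A\hat m=\hat y$. A variance comparison shows that the limit of $\hat A$ is invertible in the supremum norm.
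2. We insert the one-dimensional oracle estimator $\tilde m$, so that $\hat m-\tilde m=\hat A^{-1}(\hat y-\hat A\tilde m)$.
3. The deterministic part of this residual reduces to the expectation of a product of two small increments, see (A.5). This identity gives the bias for every type of predictor, and no boundary expansion is needed.

Several ingredients are known. The centered equations appear in [11], and their treatment as integral equations of the second kind is discussed in [13]. The variance comparison is a form of Stone's inequality [16]. Uniform expansions of SBF estimators with an oracle stochastic term are given in [12, 4, 9]. Reading kernel smoothing as regression on a randomly perturbed predictor is familiar, see e.g. [17], and (A.5) is a covariance identity of the kind used for the Gibbs sampler [10]. The estimate for one cycle of the algorithm is standard for alternating projections [1]. Our contribution is the combination of parts 2 and 3, and the short proof that results.

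Section 2 defines the estimator. Section 3 treats existence and the algorithm, and corrects the existence statement of [6]. Section 4 contains the main results, whose proofs do not use Section 3. Theorems 1–6 are numbered as in [6]. The proofs are in the Appendix and use no result from the SBF literature.

## 2. Methodology for general predictors

### 2.1. General setting

We write the vector operations of $\mathbb H$ in the ordinary way, and all integrals are Bochner integrals. Let $(\mathcal Z,\nu)$ be the product of $\sigma$-finite measure spaces $(\mathcal Z_j,\nu_j)$, $1\le j\le d$. For a probability density $q$ on $\mathcal Z$, let $q_j$ and $q_{jk}$ be its marginals and $\mathrm E_q$ the expectation under $q$. Let $p$ denote the density of the predictor.

Let $\hat p$ be a probability density and let $\hat\mu\in L^1(\hat p;\mathbb H)$ estimate the regression map. Put $\hat m_0=\mathrm E_{\hat p}\hat\mu$, and let $\hat\mu_j$ be the conditional expectation of $\hat\mu$ under $\hat p$ given the $j$th coordinate.

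### 2.2. SBF estimation and algorithm

The SBF estimator $\hat m=(\hat m_1,\dots,\hat m_d)$ solves

$$
\hat m_j(z)+\sum_{k\ne j}\int \hat m_k(t)\frac{\hat p_{jk}(z,t)}{\hat p_j(z)}\,d\nu_k(t)=\hat\mu_j(z)-\hat m_0=:\hat y_j(z),\qquad 1\le j\le d, \tag{2.1}
$$

subject to

$$
\int\hat m_j\,\hat p_j\,d\nu_j=0,\qquad 1\le j\le d. \tag{2.2}
$$

Put $\hat\mu_+=\hat m_0+\sum_j\hat m_j$. The algorithm starts from a square integrable tuple $\hat m^{[0]}$ satisfying (2.2). In each cycle it solves the $j$th equation of (2.1) for the $j$th component, for $j=1,\dots,d$ in turn. We write $\hat m^{[r]}$ and $\hat\mu_+^{[r]}$ for the results after $r$ cycles.

### 2.3. Two operators

Suppose that all $q_j>0$. Let $\mathcal L_q=\prod_jL^2(q_j;\mathbb H)$, with inner product $\langle\cdot,\cdot\rangle_q$. Let $\mathcal B$ be the Banach space of bounded measurable tuples, with the supremum norm $\|\cdot\|_\infty$. For a tuple $f$ put $f_+(z)=\sum_jf_j(z_j)$, and call $f$ *centered* if $\mathrm E_qf_j=0$ for all $j$. With $\phi^q_{jk}=q_{jk}/(q_jq_k)$, define

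$$
\begin{aligned}
(G_qf)_j(z)&=f_j(z)+\sum_{k\ne j}\int f_k(t)\,\phi^q_{jk}(z,t)\,q_k(t)\,d\nu_k(t),\\
(A_qf)_j(z)&=f_j(z)+\sum_{k\ne j}\int f_k(t)\,\{\phi^q_{jk}(z,t)-1\}\,q_k(t)\,d\nu_k(t).
\end{aligned}\tag{2.3}
$$

Thus $(G_qf)_j$ is the conditional expectation of $f_+$ given the $j$th coordinate. Both operators are bounded and self-adjoint on $\mathcal L_q$. Writing $\mathrm{Var}_q\,g=\mathrm E_q\|g-\mathrm E_qg\|^2$, we have

$$
\langle G_qf,f\rangle_q=\mathrm E_q\|f_+\|^2,\qquad 
\langle A_qf,f\rangle_q=\mathrm{Var}_q\,f_++\sum_j\|\mathrm E_qf_j\|^2. \tag{2.4}
$$

The operators agree on centered tuples, and $\mathrm E_q(A_qf)_j=\mathrm E_qf_j$. Hence, for centered $y$,

$$
G_qf=y\ \text{ with } f \text{ centered}\iff A_qf=y. \tag{2.5}
$$

We write $G,A,\phi_{jk}$ when $q=p$, and $\hat G,\hat A,\hat\phi_{jk}$ when $q=\hat p$. Since $\hat y$ is centered under $\hat p$, the system (2.1)–(2.2) is the equation $\hat A\hat m=\hat y$.

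## 3. Theory for general predictors

### 3.1. Minimal conditions

**Condition (S).**

(S1) $\hat\mu_j\in L^2(\hat p_j;\mathbb H)$ for all $j$.

(S2) For all $j\ne k$ and $z\in\mathcal Z_j$, we have $\hat p_j(z)>0$ and $\int\hat p_{jk}^2(z,\cdot)/\hat p_k\,d\nu_k<\infty$. Also $\iint\hat p_{jk}^2/(\hat p_j\hat p_k)\,d\nu_jd\nu_k<\infty$.

(S3) $\langle\hat y,f\rangle_{\hat p}=0$ for every $f\in\mathcal L_{\hat p}$ such that $f_+=0$ $\hat p$-a.e.

The first two conditions are those of [6].

### 3.2. Existence of SBF estimators

**Theorem 1.** *Assume (S1) and (S2). Then (2.1) has a solution in $\mathcal L_{\hat p}$ if and only if (S3) holds. In that case a solution satisfying (2.2) exists, and $\hat\mu_+$ is unique $\hat p$-a.e. Condition (S3) holds if $\hat\mu\in L^2(\hat p;\mathbb H)$ or if $\hat p>0$ on $\mathcal Z$. When $\hat p>0$, the components satisfying (2.2) are unique $\nu_j$-a.e.*

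Theorem 1 of [6] asserts existence without (S3). The following example, in the spirit of [15], shows that (S3) cannot be omitted. Theorems 3–6 are not affected.

**Example 1.** Let $\mathbb H=\mathbb R$, $d=3$, and $\mathcal Z_j=\mathbb Z$ with counting measure. Take $\hat p(z)\propto\exp(-z_1^2-z_2^2-z_3^2)$ on the plane $z_1+z_2+z_3=0$, and $\hat p=0$ elsewhere. Then $\hat p_j(a)\asymp e^{-3a^2/2}$ and

$$
\hat p_{jk}^2(a,b)/\{\hat p_j(a)\hat p_k(b)\}\le Ce^{-(a^2+b^2)/2},
$$

so (S2) holds. With $1_z$ denoting the indicator of the point $z$, put

$$
\chi=\sum_{a\in\{1,2,4,8,\dots\}}\frac1{2a}\left(1_{(a,-a,0)}+1_{(a,0,-a)}-1_{(2a,-a,-a)}-1_{(0,0,0)}\right).
$$

This function is summable and supported on the plane. Its second and third marginals vanish, and its first marginal telescopes to $1_1-1_0$. So $\hat\mu=\chi/\hat p$, with $0/0=0$, is $\hat p$-integrable, satisfies (S1), and has $\hat m_0=0$. For $f_j(a)=a$ we have $f_+=0$ $\hat p$-a.e., but $\langle\hat y,f\rangle_{\hat p}=1$. Hence (2.1) has no solution in $\mathcal L_{\hat p}$.

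### 3.3. Convergence of SBF algorithm

**Theorem 2.** *Assume (S). There is $\hat\gamma\in(0,1)$, depending only on $\hat p$, such that*

$$
\mathrm E_{\hat p}\|\hat\mu_+^{[r]}-\hat\mu_+\|^2\le\hat\gamma^{\,r}\,\mathrm E_{\hat p}\|\hat\mu_+^{[0]}-\hat\mu_+\|^2\qquad\text{for all }r\ge0.
$$

**Condition (A).** There is a constant $C$ such that, with probability tending to one, $\hat p$ and $\hat\mu$ are as in Section 2.1 and all of $1/\hat p_j$, $\hat p_{jk}$, $\|\hat\mu_j\|$ and $\int\|\hat m_j^{[0]}\|^2d\nu_j$ are bounded by $C$. In addition, $\hat p_j\to p_j$ and $\hat p_{jk}\to p_{jk}$ in $L^2$, in probability.

**Theorem 3.** *Assume (A), that the $\nu_j$ are finite, and that $p$ is bounded away from zero and infinity. There are constants $c>0$ and $\gamma\in(0,1)$ such that, with probability tending to one, (2.1)–(2.2) has a unique solution and*

$$
\max_j\int\|\hat m_j^{[r]}-\hat m_j\|^2p_j\,d\nu_j\le c\gamma^r\qquad\text{for all }r\ge0.
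$$

*On this event, $\hat m_j^{[r]}\to\hat m_j$ $\nu_j$-a.e.*

## 4. Theory for mixed predictors

### 4.1. Estimation of marginal densities and regression maps

We return to (1.1), with $n$ i.i.d. observations, and write $P_n$ for the sample average. For $j\le d_x$, where $d_x\ge1$, the predictor $W_j$ is continuous and $\mathcal Z_j=[0,1]$ carries Lebesgue measure. The other $\mathcal Z_j$ are finite and carry counting measure. The responses used are $\hat\psi_i=\psi(W_i,Y_i^*)+r_i$, where $\max_i\|r_i\|=O_p(a_n)$. Our $\epsilon$ is the $\epsilon_+$ of [6].

For continuous $j$, put $I_j=[2h_j,1-2h_j]$ and

$$
K_j(z,w)=K\big((z-w)/h_j\big)\Big/\int_0^1K\big((t-w)/h_j\big)\,dt. \tag{4.1}
$$

For discrete $j$ and $z\ne w$, the kernel is one of the following.

- For a nominal predictor, $K_j(z,w)=\lambda_j/(|\mathcal Z_j|-1)$.
- For a predictor in a finite metric space $(\mathcal Z_j,\delta_j)$, $K_j(z,w)=s_j^{\delta_j(z,w)}$. We let $\delta_j^*$ be the least positive distance.

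The diagonal values are chosen so that, as in (4.1), $K_j(\cdot,w)$ is a probability density. Put $\lambda_*=\max_j\lambda_j$ and $s_*=\max_js_j^{\delta_j^*}$, an empty maximum being zero.

We take $\hat p(z)=P_n\prod_jK_j(z_j,W_j)$, and let $\hat\mu$ be the corresponding weighted average of the $\hat\psi_i$. This $\hat\mu$ is bounded, so (S3) is automatic. We have

$$
\hat p_j(z)=P_nK_j(z,W_j),\qquad \hat p_{jk}(z,t)=P_n[K_j(z,W_j)K_k(t,W_k)],
$$

and, with $S_j\eta(z)=P_n[K_j(z,W_j)\eta]/\hat p_j(z)$, we have $\hat\mu_j=S_j\hat\psi$ and $\hat m_0=P_n\hat\psi$.

### 4.2. Rates of convergence

The following is Condition (C) of [6].

**Condition (C).**

(C1) $\mathrm E\|\epsilon\|^\alpha<\infty$ for some $\alpha>5/2$, and $\mathrm E(\|\epsilon\|^2\mid W_j=\cdot)$ is bounded for $j\le d_x$.

(C2) $m_j$ is twice continuously differentiable for $j\le d_x$.

(C3) $p$ is bounded away from zero and infinity, and each $p_{jk}$ is $C^1$ in its continuous arguments.

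(C4) $K$ is a Lipschitz probability density vanishing outside $[-1,1]$, with $\int tK(t)\,dt=0$ and positive mass on both sides of zero.

(C5) $h_j\asymp n^{-1/5}$ and $\lambda_j,s_j\to0$.

**Theorem 4.** *Assume (C) and put $\varepsilon_n=\lambda_*+s_*+a_n$. With probability tending to one, (2.1)–(2.2) has a unique solution. For continuous $j$, the error $\hat m_j-m_j$ has the following orders.*

| Error | On $I_j$ | On $[0,1]$ |
|---|---|---|
| (i) Pointwise norm | $O_p(n^{-2/5}+\varepsilon_n)$ | $O_p(n^{-1/5}+\varepsilon_n)$ |
| (ii) Squared $L^2(p_j)$ norm | $O_p(n^{-4/5}+\varepsilon_n^2)$ | $O_p(n^{-3/5}+\varepsilon_n^2)$ |
| (iii) Supremum norm | $O_p(n^{-2/5}\sqrt{\log n}+\varepsilon_n)$ | $O_p(n^{-1/5}+\varepsilon_n)$ |

*For discrete $j$, $\max_z\|\hat m_j(z)-m_j(z)\|=O_p(n^{-2/5}+\varepsilon_n)$.*

### 4.3. Asymptotic distribution

**Condition (D).** $n^{1/5}h_j\to\alpha_j>0$, $n^{2/5}\lambda_j\to\beta_j$, $n^{2/5}s_j^{\delta_j^*}\to\gamma_j$, and $\max_i\|r_i\|=o_p(n^{-2/5})$.

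Under (D), for discrete $j$ and $z\neq w$, the limit $\ell_j(z,w)=\lim n^{2/5}K_j(z,w)$ exists. It equals $\beta_j/(|\mathcal Z_j|-1)$ or $\gamma_j1\{\delta_j(z,w)=\delta_j^*\}$. Put $\sigma_K^2=\int t^2K(t)\,dt$. For a real function $g$ on $\mathcal Z_j$, of class $C^1$ if $j\le d_x$, define

$$
\Gamma_jg(z)=
\begin{cases}
\alpha_j^2\sigma_K^2\,g'(z)\,m_j'(z),& j\le d_x,\\[2pt]
\sum_{w\ne z}\ell_j(z,w)\,g(w)\,\{m_j(w)-m_j(z)\},& j>d_x.
\end{cases}
$$

Put $\Delta_j^{\rm ora}=\Gamma_jp_j/p_j$. Let $c_j=\frac12\alpha_j^2\sigma_K^2m_j''$ for $j\le d_x$, and $c_j=0$ otherwise. The bias system is

$$
(G\Delta)_j(z)=\Delta_j^{\rm ora}(z)+\frac1{p_j(z)}\sum_{k\ne j}\int\Gamma_k[p_{jk}(z,\cdot)]\,d\nu_k,
\qquad \mathrm E_p\Delta_j=\mathrm E_p\Delta_j^{\rm ora}. \tag{4.2}
$$

Written out for each type of predictor, this is (A.32)–(A.33) of [6], with the last sum in their $\tilde\Delta_{v,j}$ read over $k\neq j$. For $j\le d_x$ define the covariance operator

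$$
C_{j,z}=\frac{\int K^2}{\alpha_j\,p_j(z)}\,\mathrm E(\epsilon\otimes\epsilon\mid W_j=z).
$$

**Theorem 5.** *Assume (C) and (D). Then (4.2) has a unique solution $\Delta\in\mathcal B$. For almost every $(z_1,\dots,z_{d_x})\in(0,1)^{d_x}$ and all values of the discrete coordinates,*

$$
\begin{aligned}
\text{(i)}\quad&\Big(n^{2/5}\{\hat m_j(z_j)-m_j(z_j)\}\Big)_{j\le d}\ \xrightarrow{d}\ \Big(c_j(z_j)+\Delta_j(z_j)+N_j\Big)_{j\le d},\\
\text{(ii)}\quad&n^{2/5}\{\hat\mu_+(z)-m_0-m_+(z)\}\ \xrightarrow{d}\ \sum_{j=1}^d\{c_j(z_j)+\Delta_j(z_j)+N_j\}.
\end{aligned}
$$

*Here $N_1,\dots,N_{d_x}$ are independent centered Gaussian elements of $\mathbb H$ with covariance operators $C_{j,z_j}$, and $N_j=0$ for $j>d_x$.*

**Remark 1.** The hypotheses of Theorem 5 in [6] imply (C) and (D). Our (D) is their (D3), and their (D1) implies the second part of (C1). The rest of their (D1), on conditional moments, and their (D2), on derivatives of the full density, are not needed. We read their part (ii) as referring to the same points as their part (i), as their proof does.

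### 4.4. Comparison with the oracle estimator

Let $\tilde m_j=S_j[m_j(W_j)+\epsilon]$ be the Nadaraya–Watson estimator that would be available if $\psi$, $m_0$ and the other components were known. The next result, which holds up to the boundary, reduces Theorems 4 and 5 to one-dimensional smoothing.

**Proposition 1.** *Under (C), the estimator exists uniquely with probability tending to one, and $\|\hat m-\tilde m\|_\infty=O_p(n^{-2/5}+\varepsilon_n)$. If (D) also holds, then (4.2) has a unique solution in $\mathcal B$, and*

$$
\big\|n^{2/5}(\hat m-\tilde m)-(\Delta-\Delta^{\rm ora})\big\|_\infty=o_p(1).
$$

## 5. Conclusion and discussion

The asymptotic theory of [6] follows from one invertible operator and one residual calculation. The oracle estimator already contains the boundary bias and the leading noise. What remains is small enough to be computed from first derivatives alone, and the dimension of $\mathbb H$ matters only in the final central limit argument. We have not revisited Corollaries 2 and 3 of [6], which verify the general conditions of Section 3 for kernel estimators.

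## Appendix

The proof of Theorems 4 and 5 consists of Sections A.2 and A.4. Throughout, $C$ denotes a generic constant.

### A.1. Case of no continuous predictor

**Theorem 6.** *In the setting of Section 4.1 but with $d_x=0$, assume that $p>0$, $\mathrm E\|\epsilon\|^2<\infty$, $\lambda_j,s_j\to0$ and $P_n\|r\|=O_p(a_n')$. Then $\|\hat m-m\|_\infty=O_p(n^{-1/2}+\lambda_*+s_*+a_n')$.*

*Proof.* Put $\rho'=n^{-1/2}+\lambda_*+s_*$. Since $K_j(z,w)=1(z=w)+O(\lambda_*+s_*)$ on finite sets, Chebyshev's inequality gives

$$
\|\hat A-A\|=O_p(\rho'),\qquad \hat y_j=\mathrm E(\psi\mid W_j=\cdot)-m_0+O_p(\rho'+a_n').
$$

By (1.1), $\mathrm E(\psi\mid W_j=\cdot)-m_0=(Am)_j$. The operator $A$ is invertible by Lemma 1 below, so $\|\hat A^{-1}\|=O_p(1)$. Now use $\hat m-m=\hat A^{-1}(\hat y-\hat Am)$. □

### A.2. Some lemmas

**Lemma 1.** *Let the $\nu_j$ be finite and let $p$ be bounded away from zero and infinity. Then $A\ge\kappa I$ on $\mathcal L_p$ for some $\kappa\in(0,1]$, and $A$ has a bounded inverse on $\mathcal B$.*

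*Proof.* Choose $\kappa\in(0,1]$ with $p\ge\kappa\prod_jp_j$. The coordinates are independent under $\prod_jp_j$, so $\mathrm{Var}_p\,f_+\ge\kappa\sum_j\mathrm{Var}_p\,f_j$. By (2.4), $A\ge\kappa I$, and $A$ is invertible on $\mathcal L_p$.

The kernels in (2.3) are bounded, so $A-I$ maps $\mathcal L_p$ boundedly into $\mathcal B$. For $y\in\mathcal B$, the tuple $y-(A-I)A^{-1}y$ is therefore the unique solution of $Af=y$ in $\mathcal B$, and its supremum norm is at most $C\|y\|_\infty$. □

In the rest of this subsection we assume (C) and take $n$ large. Put

$$
h=n^{-1/5},\qquad \rho=h^2+\lambda_*+s_*,\qquad \omega_j(z)=\int K_j(z,w)\,d\nu_j(w).
$$

For continuous $j$, the denominator in (4.1) lies between $h_j/C$ and $h_j$. Hence $K_j\le C/h$, and $K_j$ is Lipschitz in $z$ with constant $C/h^2$. It vanishes for $|z-w|>h_j$ and equals $K((z-w)/h_j)/h_j$ for $z\in I_j$. For discrete $j$, $K_j(z,w)=1(z=w)+O(\rho)$.

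In both cases $1/C\le\omega_j\le C$ and $\int|\omega_j-1|\,d\nu_j\to0$. For every continuous function $g$,

$$
\int K_j(z,w)g(w)\,d\nu_j(w)=\omega_j(z)g(z)+o(1)\quad\text{uniformly in }z, \tag{A.1}
$$

and likewise for a product of two kernels.

Let $Z_j$ be a random variable whose conditional density given $W_j$ is $K_j(\cdot,W_j)$. Its density is $\bar p_j(z)=\mathrm EK_j(z,W_j)=\omega_j(z)p_j(z)+o(1)$. Put $\bar m_j(z)=\mathrm E\{m_j(W_j)\mid Z_j=z\}$, so that

$$
\bar m_j(z)-m_j(z)=\frac1{\bar p_j(z)}\int K_j(z,w)\{m_j(w)-m_j(z)\}\,p_j(w)\,d\nu_j(w).
$$

This formula and Taylor's theorem give, uniformly,

$$
\bar m_j-m_j=
\begin{cases}
O(h)&\text{on }[0,1],\quad j\le d_x,\\
h_j^2\sigma_K^2\,(m_j''/2+m_j'p_j'/p_j)+o(h^2)&\text{on }I_j,\quad j\le d_x,\\
O(\rho)&\text{on }\mathcal Z_j,\quad j>d_x.
\end{cases}\tag{A.2}
$$

Under (D), the same formula gives, for fixed $z$ (in $(0,1)$ if $j\le d_x$),

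$$
n^{2/5}\{\bar m_j(z)-m_j(z)\}\to c_j(z)+\Delta_j^{\rm ora}(z). \tag{A.3}
$$

The next lemma is the usual uniform bound for kernel averages. It uses Bernstein's inequality in a separable Hilbert space, a consequence of Theorem 3.4 in [14]: if $\zeta_1,\dots,\zeta_n$ are independent and centered, with $\|\zeta_i\|\le M$ and $\mathrm E\|\zeta_i\|^2\le v$, then

$$
P\Big(\Big\|n^{-1}\sum_i\zeta_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{nt^2}{2v+2Mt/3}\Big).
$$

**Lemma 2.** *Let $J$ contain one or two indices. Put $K_J(z,W)=\prod_{j\in J}K_j(z_j,W_j)$ and $\tau=(nh^{|J|}/\log n)^{1/2}$. Then*

$$
\sup_z\big\|(P_n-\mathrm E)[K_J(z,W)\eta]\big\|=O_p(1/\tau)
$$

*if $\eta=g_n(W)$ for nonrandom, uniformly bounded $g_n$ with values in $\mathbb H$ or $\mathbb R$. The same holds for $\eta=\epsilon$ when $|J|=1$.*

*Proof.* Suppose first that $\|\eta\|\le\tau$ and $\mathrm E[K_J(z,W)\|\eta\|^2]\le C$ for all $z$. This covers $\eta=g_n(W)$. Apply Bernstein's inequality with $M=C\tau h^{-|J|}$, $v=Ch^{-|J|}$ and $t=x/\tau$. At each $z$ the tail probability is at most $2n^{-x^2/(C+Cx)}$. For large $x$, a union bound handles a grid of mesh $n^{-2}$, which has $O(n^4)$ points. Passing to the nearest grid point changes the average by at most $C\tau h^{-3}n^{-2}=o(1/\tau)$.

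For $|J|=1$, apply this to $\epsilon1(\|\epsilon\|\le\tau)$. Since $\alpha>5/2$, we have $P(\max_i\|\epsilon_i\|>\tau)\le Cn\tau^{-\alpha}\to0$. The truncation changes the mean by at most $\mathrm E[K_J\|\epsilon\|^2]/\tau\le C/\tau$. □

Lemma 2 and (A.1) give $\hat p_j=\omega_jp_j+o_p(1)$ and $\hat p_{jk}=\omega_j\omega_kp_{jk}+o_p(1)$ uniformly. The boundary factors cancel in the ratio $\hat\phi_{jk}$, so

$$
\|\hat\phi_{jk}-\phi_{jk}\|_\infty=o_p(1),\qquad \int|\hat p_k-p_k|\,d\nu_k=o_p(1),\qquad \|1/\hat p_k\|_\infty=O_p(1). \tag{A.4}
$$

The last lemma contains the bias calculation. For $j\ne k$, define

$$
g_k(w)=\mathrm E\{m_k(W_k)-\bar m_k(Z_k)\mid W_k=w\},\qquad B_{jk}(z)=\mathrm E\{g_k(W_k)\mid W_j=z\}.
$$

By (A.2), $\|g_k\|_\infty=O(h+\rho)$. Also $\mathrm E_pB_{jk}=\mathrm E\,g_k(W_k)=0$.

**Lemma 3.** *We have $\|B_{jk}\|_\infty=O(\rho)$. Under (D), $n^{2/5}B_{jk}$ converges uniformly to the continuous map*

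$$
b_{jk}(z)=\int\big(\Gamma_k[\phi p_k]-\phi\,\Gamma_kp_k\big)\,d\nu_k,\qquad\text{where }\phi=\phi_{jk}(z,\cdot).
$$

*Proof.* The conditional density of $W_k$ given $W_j=z$ is $\phi p_k$. Hence $B_{jk}(z)=\mathrm E[\{m_k(W_k)-\bar m_k(Z_k)\}\phi(W_k)]$. The first factor has conditional mean zero given $Z_k$, so

$$
B_{jk}(z)=\mathrm E\Big[\{m_k(W_k)-\bar m_k(Z_k)\}\,\{\phi(W_k)-\phi(Z_k)\}\Big]. \tag{A.5}
$$

All estimates below are uniform in $z$, by (C3).

Let $k$ be continuous. Both factors in (A.5) are $O(h)$, and $P(Z_k\notin I_k)=O(h)$. So the boundary contributes $O(h^3)$. On $\{Z_k\in I_k\}$, by (A.2), the product equals $m_k'(Z_k)\phi'(Z_k)(W_k-Z_k)^2+o(h^2)$. Therefore

$$
B_{jk}(z)=h_k^2\sigma_K^2\int_0^1m_k'(t)\,\phi'(t)\,p_k(t)\,dt+o(h^2).
$$

Let $k$ be discrete. The second factor vanishes unless $Z_k\ne W_k$, an event of probability $O(\rho)$. Therefore, by (A.2),

$$
B_{jk}(z)=\sum_{t\ne w}K_k(t,w)\,p_k(w)\,\{m_k(w)-m_k(t)\}\{\phi(w)-\phi(t)\}+O(\rho^2).
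$$

Both expressions are $O(\rho)$. Under (D), $n^{2/5}$ times either one tends to $b_{jk}(z)$, by the definition of $\Gamma_k$. □

### A.3. Proofs for Section 3

#### A.3.1. Proof of Theorem 1

Suppose first that $\mathbb H=\mathbb R$. By (S2), $\hat G-I$ is a self-adjoint Hilbert–Schmidt operator. So $\hat G\ge0$ has an orthonormal eigenbasis, and its eigenvalues can accumulate only at 1. The nonzero eigenvalues are therefore at least some $\theta\in(0,1]$, which depends only on $\hat p$. This gives

$$
\|\hat Gf\|_{\hat p}^2\ge\theta\,\langle\hat Gf,f\rangle_{\hat p}. \tag{A.6}
$$

For general $\mathbb H$, apply (A.6) to each coordinate of $f$ in an orthonormal basis and add. Thus (A.6) holds with the same $\theta$.

By (A.6), the spectrum of $\hat G$ avoids $(0,\theta)$, so the range of $\hat G$ is $(\ker\hat G)^\perp$. By (2.4), $\ker\hat G=\{f:f_+=0\ \hat p\text{-a.e.}\}$. Hence $\hat Gf=\hat y$ is solvable exactly under (S3), and it determines $f_+$.

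Any solution has $\mathrm E_{\hat p}f_+=0$, so centering its components leaves $f_+$ unchanged. By (S2), the integrals in (2.1) exist at every $z$. Redefining each component through its own equation makes (2.1) hold everywhere.

Now let $f_+=0$ $\hat p$-a.e. If $\hat\mu\in L^2(\hat p;\mathbb H)$, then $\langle\hat y,f\rangle_{\hat p}=\mathrm E_{\hat p}\langle\hat\mu-\hat m_0,f_+\rangle=0$. If $\hat p>0$, then $f_+=0$ a.e. under $\prod_j\hat p_j$ as well, so $\sum_j\mathrm{Var}_{\hat p}f_j=0$ and each $f_j$ is constant. This gives (S3), because $\hat y$ is centered, and it gives uniqueness under (2.2). □

#### A.3.2. Proof of Theorem 2

Work in $L^2(\hat p;\mathbb H)$, and let $\pi_j$ be conditional expectation given the $j$th coordinate. Put $f=\hat m^{[r-1]}-\hat m$ and $e_0=f_+$. The $j$th update changes the error of the sum from $e_{j-1}$ to $e_j=e_{j-1}-\pi_je_{j-1}$. By Pythagoras' theorem,

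$$
D:=\|e_0\|^2-\|e_d\|^2=\sum_j\|e_j-e_{j-1}\|^2.
$$

Since $\pi_je_j=0$, we have $\|\pi_je_0\|^2\le\|e_0-e_j\|^2\le dD$. By (A.6),

$$
\theta\|e_0\|^2\le\|\hat Gf\|_{\hat p}^2=\sum_j\|\pi_je_0\|^2\le d^2D.
$$

Thus $\|e_d\|^2\le(1-\theta/d^2)\|e_0\|^2$. Take $\hat\gamma=1-\theta/d^2$. □

#### A.3.3. Proof of Theorem 3

The map $f\mapsto(f_j\sqrt{q_j})_j$ is an isometry of $\mathcal L_q$ onto $\prod_jL^2(\nu_j;\mathbb H)$. It turns $A_q-I$ into the integral operator with kernels $q_{jk}/\sqrt{q_jq_k}-\sqrt{q_jq_k}$, $j\neq k$. With probability tending to one, the marginals of $p$ and $\hat p$ are bounded, and the univariate ones are bounded away from zero. By (A), the kernels for $\hat p$ and for $p$ then differ by $o_p(1)$ in $L^2$. By the Cauchy–Schwarz inequality, the operators differ by $o_p(1)$ in norm.

Lemma 1 now gives $\hat A\ge(\kappa/2)I$ with probability tending to one. On this event $\hat m=\hat A^{-1}\hat y$ is the unique solution, and its norm is bounded by a constant.

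The iterates are centered, as one sees by integrating each update. For centered $f$ we have $\hat Gf=\hat Af$. So (A.6) holds for such $f$ with $\theta=\kappa/2$, and

$$
(\kappa/2)\|f\|_{\hat p}^2\le\mathrm E_{\hat p}\|f_+\|^2\le d\,\|f\|_{\hat p}^2.
$$

The argument of Section A.3.2 and the bound $p_j\le C\hat p_j$ give the inequality with $\gamma=1-\kappa/(2d^2)$. Summing it over $r$ gives the a.e. convergence. □

### A.4. Proofs for Section 4

#### A.4.1. Proof of Proposition 1

By (2.3) and (A.4), $\|\hat A-A\|=o_p(1)$ as operators on $\mathcal B$. By Lemma 1, $\hat A$ is invertible on $\mathcal B$ with probability tending to one, and $\|\hat A^{-1}-A^{-1}\|=o_p(1)$. Any square integrable solution of (2.1) is bounded, since the kernels are bounded. This proves existence and uniqueness, and

$$
\hat m-\tilde m=\hat A^{-1}R,\qquad R=\hat y-\hat A\tilde m. \tag{A.7}
$$

*The residual.* Write

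$$
\tilde m_k=\bar m_k+\xi_k/\hat p_k,\qquad \xi_k(t)=P_n\big[K_k(t,W_k)\{m_k(W_k)+\epsilon-\bar m_k(t)\}\big].
$$

Each $\xi_k(t)$ is an average of centered i.i.d. terms. For a bounded nonrandom real function $g$, so is $\int\xi_kg\,d\nu_k$, with terms of norm at most $\|g\|_\infty(C+\|\epsilon_i\|)$. Hence

$$
\mathrm E\|\xi_k(t)\|^2\le\frac C{nh}=Ch^4,\qquad 
\mathrm E\Big\|\int\xi_kg\,d\nu_k\Big\|^2\le\frac{C\|g\|_\infty^2}n. \tag{A.8}
$$

By (1.1) and the definition of $\hat p_{jk}$,

$$
\begin{aligned}
\hat y_j&=\tilde m_j+\sum_{k\ne j}S_j[m_k(W_k)]+S_jr+m_0-\hat m_0,\\
(\hat A\tilde m)_j&=\tilde m_j+\sum_{k\ne j}S_j\Big[\int\tilde m_k(t)K_k(t,W_k)\,d\nu_k(t)\Big]-\sum_{k\ne j}P_n[m_k(W_k)+\epsilon].
\end{aligned}
$$

Subtract, and insert $\tilde m_k=\bar m_k+\xi_k/\hat p_k$. Uniformly in $z$,

$$
R_j(z)=\sum_{k\ne j}\Big\{S_j[g_k(W_k)](z)-\int\xi_k(t)\hat\phi_{jk}(z,t)\,d\nu_k(t)\Big\}+O_p\Big(n^{-1/2}+\max_i\|r_i\|\Big). \tag{A.9}
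$$

*The integral in (A.9).* By (A.4) and (A.8), replacing $\hat\phi_{jk}$ by $\phi_{jk}$ costs $o_p(1)\int\|\xi_k\|\,d\nu_k=o_p(h^2)$. For continuous $j$,

$$
\sup_z\Big\|\int\xi_k\,\phi_{jk}(z,\cdot)\,d\nu_k\Big\|\le\Big\|\int\xi_k\,\phi_{jk}(0,\cdot)\,d\nu_k\Big\|+\int_0^1\Big\|\int\xi_k\,\partial_s\phi_{jk}(s,\cdot)\,d\nu_k\Big\|\,ds.
$$

The right side has expectation $O(n^{-1/2})$ by (A.8). For discrete $j$, (A.8) applies directly to each of the finitely many $z$. So the integral in (A.9) is uniformly $o_p(h^2)$.

*The first term in (A.9).* Apply Lemma 2 to $g_k/(h+\rho)$. Since $(h+\rho)h^2\sqrt{\log n}=o(\rho)$, we get uniformly

$$
S_j[g_k(W_k)](z)=\frac1{\hat p_j(z)}\int K_j(z,w)B_{jk}(w)p_j(w)\,d\nu_j(w)+o_p(\rho).
$$

This is $O_p(\rho)$ by Lemma 3. Thus $\|R\|_\infty=O_p(\rho+a_n)$, and (A.7) gives the first assertion.

Under (D) we have $\rho=O(h^2)$. By Lemma 3, (A.1) and $\hat p_j=\omega_jp_j+o_p(1)$, the last display times $n^{2/5}$ converges to $b_{jk}$ uniformly in probability. Put $b_j=\sum_{k\ne j}b_{jk}$. Then (A.7) gives

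$$
\|n^{2/5}(\hat m-\tilde m)-A^{-1}b\|_\infty=o_p(1).
$$

*Identification of the limit.* In Lemma 3, $\phi p_k=p_{jk}(z,\cdot)/p_j(z)$ and $\phi\,\Gamma_kp_k=\Delta_k^{\rm ora}\phi p_k$. So (4.2) says exactly that $\Delta-\Delta^{\rm ora}$ is centered and $G(\Delta-\Delta^{\rm ora})=b$. The tuple $b$ is centered, because each $B_{jk}$ is. By (2.5) and Lemma 1, the unique solution of (4.2) is $\Delta=\Delta^{\rm ora}+A^{-1}b$. □

#### A.4.2. Proof of Theorem 4

By Proposition 1, uniformly on $\mathcal Z_j$,

$$
\hat m_j-m_j=(\bar m_j-m_j)+\xi_j/\hat p_j+O_p(\rho+a_n).
$$

The first term is bounded in (A.2), and $[0,1]\setminus I_j$ has length $O(h)$. By (A.8), $\xi_j$ is $O_p(h^2)$ at each point and in $L^2$. Moreover,

$$
\xi_j(z)=(P_n-\mathrm E)\big[K_j(z,W_j)\{m_j(W_j)+\epsilon\}\big]-\bar m_j(z)\,(P_n-\mathrm E)K_j(z,W_j),
$$

so $\|\xi_j\|_\infty=O_p(h^2\sqrt{\log n})$ by Lemma 2. Together with $\|1/\hat p_j\|_\infty=O_p(1)$, these bounds give all the stated rates. □

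#### A.4.3. Proof of Theorem 5

Proposition 1 and (A.3) give

$$
n^{2/5}\{\hat m_j(z_j)-m_j(z_j)\}=c_j(z_j)+\Delta_j(z_j)+n^{2/5}\xi_j(z_j)/\hat p_j(z_j)+o_p(1).
$$

For discrete $j$, the second bound in (A.8) gives $\xi_j(z_j)=O_p(n^{-1/2})$. For continuous $j$, we have $\hat p_j(z_j)\to p_j(z_j)$ in probability. Also, $\xi_j(z_j)-P_n[K_j(z_j,W_j)\epsilon]$ is a centered average with second moment $O(h^2/(nh))=o(h^4)$. It remains to find the joint limit of

$$
T_j=\sqrt n\,P_n\zeta_j,\qquad \zeta_j=\sqrt h\,K_j(z_j,W_j)\,\epsilon/p_j(z_j),\qquad j\le d_x.
$$

Fix an orthonormal basis $(e_l)$ of $\mathbb H$ and regular conditional distributions of $\epsilon$ given $W_j$. Let $F$ range over the countable family $\langle\epsilon,e_l\rangle\langle\epsilon,e_{l'}\rangle$, $\|\epsilon\|^2$, $\|\epsilon\|^\alpha$. Almost every $z_j\in(0,1)$ is a Lebesgue point of all the integrable functions $\mathrm E(F\mid W_j=\cdot)$. Fix such points and abbreviate $K_j=K_j(z_j,W_j)$. Then

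$$
h\,\mathrm E(K_j^2F)\to\alpha_j^{-1}p_j(z_j)\,\mathrm E(F\mid W_j=z_j)\int K^2,\qquad \mathrm E(K_j\|\epsilon\|^\alpha)=O(1).
$$

So the covariance operator of $\zeta_j$ converges to $C_{j,z_j}$ entrywise and in trace. For $j\ne k$, use $\|\epsilon\|^2\le M^2+M^{2-\alpha}\|\epsilon\|^\alpha$ with $M=h^{-1/4}$. This gives

$$
\mathrm E\big(\|\zeta_j\|\,\|\zeta_k\|\big)\le Ch\,\mathrm E(K_jK_k\|\epsilon\|^2)\le C(hM^2+M^{2-\alpha})\to0.
$$

Finally, $n^{1-\alpha/2}\,\mathrm E\|\zeta_j\|^\alpha\le C(nh)^{1-\alpha/2}\to0$.

Let $\Pi_L$ be the projection onto the span of $e_1,\dots,e_L$. Lyapunov's theorem and the Cramér–Wold device give $(\Pi_LT_j)_{j\le d_x}\xrightarrow{d}(\Pi_LN_j)_{j\le d_x}$ for each $L$. If $\mathbb H$ is finite-dimensional, this proves (i). Otherwise, convergence of the traces gives

$$
\lim_{n\to\infty}\mathrm E\|T_j-\Pi_LT_j\|^2=\mathrm E\|N_j-\Pi_LN_j\|^2,
$$

which tends to zero as $L\to\infty$. Theorem 3.2 in [2] states that if $X_{L,n}\xrightarrow{d}X_L$ for each $L$, $X_L\xrightarrow{d}X$, and $\lim_L\limsup_nP(\|X_n-X_{L,n}\|\ge t)=0$ for every $t>0$, then $X_n\xrightarrow{d}X$. Hence $(T_j)_{j\le d_x}\xrightarrow{d}(N_j)_{j\le d_x}$, which proves (i).

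Part (ii) follows by summing the components, since $\hat m_0-m_0=o_p(n^{-2/5})$. □

## References

[1] Badea, C., Grivaux, S. and Müller, V. (2010). The rate of convergence in the method of alternating projections. arXiv:1006.2047.

[2] Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

[3] Hiabu, M., Mammen, E. and Meyer, J. T. (2022). Local linear smoothing in additive models as data projection. arXiv:2201.10930.

[4] Jeon, J. M., Lee, Y. K., Mammen, E. and Park, B. U. (2022). Locally polynomial Hilbertian additive regression. *Bernoulli*, **28**, 2034–2066.

[5] Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Annals of Statistics*, **48**, 2671–2697.

[6] Jeon, J. M., Park, B. U. and Van Keilegom, I. (2021). Additive regression for predictors of various natures and possibly incomplete Hilbertian responses. *Electronic Journal of Statistics*, **15**, 1473–1548.

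[7] Jeon, J. M., Park, B. U. and Van Keilegom, I. (2021). Additive regression for non-Euclidean responses and predictors. *Annals of Statistics*, **49**, 2611–2641.

[8] Jeon, J. M. and Van Bever, G. (2022). Additive regression with general imperfect variables. arXiv:2212.05745.

[9] Kim, D. and Choi, C. (2026). Simultaneous inference for additive regression. arXiv:2610.41442.

[10] Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, **81**, 27–40.

[11] Mammen, E., Linton, O. B. and Nielsen, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics*, **27**, 1443–1490.

[12] Mammen, E. and Park, B. U. (2005). Bandwidth selection for smooth backfitting in additive models. *Annals of Statistics*, **33**, 1260–1294.

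[13] Mammen, E. and Yu, K. (2009). Nonparametric estimation of noisy integral equations of the second kind. *Journal of the Korean Statistical Society*, **38**, 99–110.

[14] Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, **22**, 1679–1706.

[15] Simons, G. (1977). An unexpected expectation. *Annals of Probability*, **5**, 157–158.

[16] Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics*, **13**, 689–705.

[17] Tanaka, N. (2026). Regression functions as fields on covariate space: evolution equations, the Hessian, and identification. arXiv:2610.37500.
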